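# Structure-Optimal Stochastic Splitting Method for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how much structured regularizers reduce the incremental first-order oracle (IFO) complexity of the online nonconvex problems solved by stochastic ADMM. When the gradient noise has size $\sigma$ in each of $d$ directions, the best existing bound for finding an $\epsilon$-stationary point is $\mathcal O(d\epsilon^{-3/2})$, whatever the regularizers are. We show that the leading term is governed by a *structural dimension* $k$ in place of $d$. For a norm regularizer, $k$ is the largest codimension of a face of the dual ball within reach of the gradient bound $\delta$.

For arbitrary convex regularizers and linear constraints, we give a SPIDER-type method with IFO complexity $\tilde{\mathcal O}\big(d\epsilon^{-1}+k(1+\sigma\sqrt k/\delta)\epsilon^{-3/2}\big)$. For every fixed norm regularizer with $k\gtrsim\log(1/\epsilon)$, we prove the lower bound $\Omega(d\epsilon^{-1}+k\epsilon^{-3/2})$ for all randomized algorithms. When $k\sigma^2\lesssim\delta^2$, the bounds match in all parameters, up to one logarithm and the radius at which $k$ is evaluated. For the lasso, the graph-guided fused lasso and the nuclear norm, they match whenever $\sigma\lesssim\delta$. As a by-product, we show that the $\epsilon^{-3/2}$ lower bound for variance reduction holds already in logarithmic dimension.

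## 1. Introduction

The alternating direction method of multipliers (ADMM) (Gabay & Mercier, 1976; Boyd et al., 2011) is a standard way to fit models whose parameters should be sparse, piecewise constant on a graph, or of low rank. A linear constraint separates the loss from the regularizers, so that each part can be handled by itself.

Stochastic ADMM (Ouyang et al., 2013) replaces the gradient of the loss by a sampled one. For nonconvex online problems, its IFO complexity is $\mathcal O(\epsilon^{-2})$, where $\epsilon$ bounds the squared KKT residual (Huang & Chen, 2018). Huang, Chen & Huang (2019) gave the bound $\mathcal O(\epsilon^{-3/2})$ by using the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018). Without regularizers, this exponent is optimal in dimension polynomial in $1/\epsilon$ (Arjevani et al., 2023). Peng et al. (2026) recently proved the tight finite-sum bound under individual smoothness, and listed lower bounds in a fixed dimension as open.

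These upper bounds get no benefit from the regularizers. Their constants contain the total variance of the stochastic gradient, which is proportional to $d$ for standardized features.

**Table 1.** IFO complexity of finding an $\epsilon$-stationary point of problem (1) under Assumptions 1–3, for small $\epsilon$. Here $d$ is the ambient dimension and $k$ is the structural dimension.

| Regularizer | Algorithm | Reference | IFO |
|---|---|---|---|
| convex, rank condition on $A$ | SADMM | Huang & Chen (2018) | $\mathcal O(d\epsilon^{-2})$ |
| convex, rank condition on $A$ | online SPIDER-ADMM | Huang et al. (2019) | $\mathcal O(d\epsilon^{-3/2})$ |
| any convex | S-SPIDER | Theorem 2 | $\tilde{\mathcal O}(d\epsilon^{-1}+k(1+\sigma\sqrt k/\delta)\epsilon^{-3/2})$ |
| lasso, fused lasso, nuclear norm | S-SPIDER | Section 5 | $\tilde{\mathcal O}(d\epsilon^{-1}+k\epsilon^{-3/2})$ |
| any fixed seminorm | any algorithm | Theorem 3 | $\Omega(d\epsilon^{-1}+k\epsilon^{-3/2})$ |

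For convex losses, structure is known to help. The risk of a regularized estimator is controlled by Gaussian widths (Chandrasekaran et al., 2012) or by degrees of freedom (Tibshirani & Taylor, 2012; Vaiter et al., 2017). Under strong convexity conditions, stochastic methods reach similar rates (Agarwal et al., 2012; Sedghi et al., 2014). Asymptotically, only the noise along the active manifold matters (Duchi & Ruan, 2021). These results rely on the geometry at one solution, whereas a nonconvex method may pass through many supports or ranks. This leaves two questions:

- *Do structured regularizers lower the IFO complexity of nonconvex stochastic optimization?*
- *If so, which property of the regularizers determines the best possible complexity?*

We answer them for the problem

$$
\min_{x,\,y_{[m]}}\ f(x)+\sum_{j=1}^m g_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^m B_jy_j=c, \tag{1}
$$

where $f(x)=\mathbb E_\zeta[f(x;\zeta)]$ is smooth and nonconvex on $\mathbb R^d$, and each $g_j$ is finite and convex. We impose no rank condition on $A$.

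### Challenges and Contributions

There are two main **challenges**:

- SPIDER keeps the same estimation error for many steps, so its iterates depend on that error. We need a bound that is uniform over the structures the method may visit. For a general regularizer, there can be arbitrarily many of them.
- The existing hard functions need dimension polynomial in $1/\epsilon$. They do not fit into the few directions that a regularizer leaves free.

Our **contributions** are as follows:

1. We prove a covering lemma for all convex functions. The points having a subgradient close to a given vector form a set of doubling dimension $\mathcal O(k)$.
2. We propose a structured SPIDER method (S-SPIDER). For every instance of (1), the leading term of its IFO complexity is independent of $d$.
3. We prove a lower bound for each fixed seminorm regularizer. It rests on a new hard function that reuses a logarithmic number of coordinates.

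### Notations

Let $y_{[m]}=(y_1,\dots,y_m)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B(x,r)$ for a closed ball. Matrix variables carry the Frobenius norm. A convex set counts as a face of itself. In estimates, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Preliminaries

**Definition 1.** A point $(x,y_{[m]},z)$ is an *$\epsilon$-stationary point* of (1) if

$$
\|\nabla f(x)-A^Tz\|^2+\sum_{j=1}^m\operatorname{dist}\big(B_j^Tz,\partial g_j(y_j)\big)^2+\Big\|Ax+\sum_{j=1}^mB_jy_j-c\Big\|^2\le\epsilon .
$$

This is the residual used by Huang et al. (2019). We require it to be small with a given probability. By Markov's inequality, our lower bound also applies to their criterion in expectation.

An IFO call selects a point $x$ and either a fresh sample or an earlier one. It returns only $f(x;\zeta)$ and $\nabla f(x;\zeta)$. Define

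$$
h(x)=\inf\Big\{\sum_jg_j(y_j):Ax+\sum_jB_jy_j=c\Big\},\qquad F=f+h,
$$

and write $\xi(x)=\nabla f(x;\zeta)-\nabla f(x)$ for the noise.

**Assumption 1.** The function $f$ is $L$-smooth. For all unit vectors $u$, all $x\ne x'$ and all $|t|\le1$,

$$
\mathbb E\exp\Big(\frac{t\langle u,\xi(x)\rangle}{\sigma}\Big)\le e^{t^2/2},\qquad
\mathbb E\exp\Big(\frac{t\langle u,\xi(x)-\xi(x')\rangle}{L\|x-x'\|}\Big)\le e^{t^2/2}.
$$

**Assumption 2.** $\|\nabla f(x)\|\le\delta$ for all $x$.

**Assumption 3.** The infimum defining $h(x)$ is attained whenever $x$ is feasible. The given initial point satisfies $F(x_0)-\inf F\le\Delta$.

Assumption 1 controls the noise one direction at a time. It allows total variance $d\sigma^2$ and mean-squared smoothness of order $L\sqrt d$. The usual SPIDER bound is therefore $\mathcal O(d\sigma^2\epsilon^{-1}+dL\Delta\sigma\epsilon^{-3/2})$. Assumption 2 comes from Huang et al. (2019). Here it limits the structures that a stationary point can have.

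Under Assumption 3, $h$ is closed and convex, and its domain is an affine subspace. Let $w\in\partial h(x)$, and let $y_{[m]}$ attain $h(x)$. Then $(x,y_{[m]})$ minimizes $\sum_jg_j(y_j)-\langle w,x\rangle$ under the linear constraint. So there is a multiplier $z$ with

$$
A^Tz=-w,\qquad B_j^Tz\in\partial g_j(y_j). \tag{2}
$$

The residual of this triple is $\|\nabla f(x)+w\|^2$.

**Definition 2.** The *structural dimension* at radius $r$ is

$$
k(r)=\max\big\{d-\dim\Phi:\ \Phi\text{ is a face of some }\partial h(y),\ \Phi\cap\mathbb B(0,r)\neq\emptyset\big\},
$$

with $\max\emptyset=0$.

If $h$ is a seminorm, these faces are exactly the faces of the dual ball $\partial h(0)$. For $h=0$ we get $k(r)=d$. For $h=\lambda\|\cdot\|_1$ we get $k(r)=\min\{d,\lfloor r^2/\lambda^2\rfloor\}$.

## 3. Structured SPIDER Method

Given a gradient estimate $v$ at $x$, define

$$
T(x,v)=\arg\min_{x'}\Big\{\langle v,x'-x\rangle+\frac L2\|x'-x\|^2+h(x')\Big\}.
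$$

Its optimality condition is

$$
-v-L\big(T(x,v)-x\big)\in\partial h\big(T(x,v)\big). \tag{3}
$$

Computing $T$ is a convex instance of (1) that uses no samples, and it can be passed to a convex splitting solver. We take it to be exact and count only IFO calls.

**Algorithm 1: S-SPIDER**

1. **Input:** $x_0$, an accuracy $\gamma$, a radius $\rho$, a batch factor $M$ and a final batch size $b_{\rm out}$.
2. **For** $t=0,1,\dots$, with $s_t=L\|x_t-x_{t-1}\|$ for $t\ge1$:
   - **If** $t=0$ or $\ell+s_t>\rho$, start a new epoch. Set $\ell=0$, and let $v_t$ be the average of $\bar b=\lceil4M\sigma^2/\gamma^2\rceil$ fresh stochastic gradients at $x_t$.
   - **Else** set $\ell\leftarrow\ell+s_t$, draw $b_t=\lceil4M\rho s_t/\gamma^2\rceil$ fresh samples, and set
   $$v_t=v_{t-1}+\frac1{b_t}\sum_{i=1}^{b_t}\big(\nabla f(x_t;\zeta_i)-\nabla f(x_{t-1};\zeta_i)\big).$$
   - Set $x_{t+1}=T(x_t,v_t)$. **If** $L\|x_{t+1}-x_t\|\le8\gamma$, leave the loop.
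3. Let $v$ be the average of $b_{\rm out}$ fresh stochastic gradients at $x_t$, and set $x=T(x_t,v)$.
4. **Output:** the triple $(x,y_{[m]},z)$ given by (2) for $w=-v-L(x-x_t)$.

Inside the loop, $\|v_t-\nabla f(x_t)\|$ may be much larger than $\gamma$. The estimate only has to be accurate in the directions along which $h$ lets the iterates move. An estimate accurate in all $d$ directions is formed once, in step 3, to produce the multiplier.

## 4. Convergence Analysis

### 4.1 Convergence Analysis of S-SPIDER

We first bound the complexity by a covering number. The proof is in Appendix A.1. Let

$$
Y(\bar w,\varrho)=\{y:\partial h(y)\cap\mathbb B(\bar w,\varrho)\ne\emptyset\}.
$$

Call $H\ge0$ an *entropy bound* for $(\rho,\gamma)$ if, for all $\bar x$ and all $\|\bar w\|\le\delta$, the set $Y(\bar w,6\rho)\cap\mathbb B(\bar x,6\rho/L)$ is covered by at most $e^H$ balls of radius $\gamma^2/(2\rho L)$.

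**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $0<\rho\le\sigma$, $0<\epsilon\le\rho^2$ and $\beta\in(0,1)$. Put $\gamma=\sqrt\epsilon/25$ and $N=1+L\Delta/\gamma^2$, and let $H$ be an entropy bound. Set*

$$
M=2H+\frac{8d\gamma^2}{\rho^2}+\log\frac{3N}\beta,\qquad b_{\rm out}=\Big\lceil\frac{8\sigma^2}{\gamma^2}\Big(2d+\log\frac3\beta\Big)\Big\rceil .
$$

*With probability at least $1-\beta$, Algorithm 1 returns an $\epsilon$-stationary point, and the number of IFO calls is*

$$
\mathcal O\Big(\frac{(d+M)\sigma^2}{\epsilon}+\frac{M\sigma^2L\Delta}{\rho\,\epsilon^{3/2}}\Big).
$$

### 4.2 Convergence Analysis for General Regularizers

Next, we bound the entropy by the structural dimension. The proofs are in Appendix A.2.

**Lemma 1.** *Let $h$ be any proper closed convex function. Let $\|\bar w\|\le\delta$, $\mu>0$, $k=\max\{1,k(\delta+\mu)\}$ and $0<\varrho<2^{-12}\mu/\sqrt k$, and write $Y=Y(\bar w,\varrho)$. For every $y_0\in Y$ and $r>0$, the set $Y\cap\mathbb B(y_0,r)$ is covered by at most $9^{4k}$ balls of radius $r/2$ with centers in $Y$.*

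The bound does not depend on $d$, on the number of faces, or on the curvature of $h$. The order $1/\sqrt k$ of the radius cannot be improved, since for $h=\lambda\|\cdot\|_1$ the set $Y(0,\lambda)$ contains all $d$ coordinate axes.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $\mu>0$, $k=\max\{1,k(\delta+\mu)\}$, $\rho=\min\{\sigma,2^{-15}\mu/\sqrt k\}$ and $0<\epsilon\le k\rho^2/d$. Put $\Lambda=\log(2+(\sigma^2+L\Delta)/\epsilon)$. Then there is an entropy bound $H=\mathcal O(k\Lambda)$. With probability at least $3/4$, Algorithm 1 returns an $\epsilon$-stationary point, and the number of IFO calls is*

$$
\mathcal O\Big(\frac{(d+k\Lambda)\sigma^2}{\epsilon}+k\Lambda\Big(1+\frac{\sigma\sqrt k}{\mu}\Big)\frac{L\Delta\sigma}{\epsilon^{3/2}}\Big).
$$

**Remark 1.** Take $\mu=\delta$. If $k\sigma^2\le\delta^2$, the leading term improves the SPIDER bound by a factor of $d/(k\Lambda)$. This condition always holds when $\delta^2$ also bounds the total variance $d\sigma^2$, which is how $\delta$ is used in the online analysis of Huang et al. (2019). If we only have $\sigma\le\delta$, the coefficient is $\mathcal O(k^{3/2}\Lambda)$, which is still independent of $d$.

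### 4.3 Lower Bound Analysis

In this subsection, the $g_j$ are seminorms and the constraints are $y_j=A_jx$, so that $h(x)=\sum_jg_j(A_jx)$. Every seminorm $h$ has this form. We normalize the stacked matrix by $\|A\|\le1$. This can be done without changing $h$, by rescaling the $g_j$. The proofs are in Appendices A.3 and A.4.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Fix any such regularizers and constraints. Let $\sigma\le\delta$ and $k=k(\delta-\sigma)$, and suppose*

$$
\epsilon\le c\min\Big\{\sigma^2,\ L\Delta,\ \frac{\sigma^6}{(L\Delta)^2}\Big\},\qquad k\ge C\log\frac{\sigma^2}{\epsilon}.
$$

*Consider any randomized algorithm whose number of IFO calls is at most*

$$
c\Big(\frac{d\sigma^2}{\epsilon}+\frac{k\,L\Delta\sigma}{\epsilon^{3/2}}\Big).
$$

*There are a loss and an initial point satisfying Assumptions 1–3 for which the algorithm returns an $\epsilon$-stationary point with probability at most $1/2$.*

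**Remark 2.** Theorem 3 applies to each regularizer separately. Suppose $1\le k(2\delta)\le\delta^2/\sigma^2$, and take $\mu=\sigma\sqrt{k(2\delta)}$ in Theorem 2. In the common range of the two theorems, the optimal coefficient of $L\Delta\sigma\epsilon^{-3/2}$ lies between

$$
c\,k(\delta-\sigma)\qquad\text{and}\qquad C\Lambda\,k\big(\delta+\sigma\sqrt{k(2\delta)}\big).
$$

The function $k(\cdot)$ is a step function, so the two dimensions are equal unless it jumps between these radii.

**Remark 3.** For $h=0$, Theorem 3 gives $\Omega(dL\Delta\sigma\epsilon^{-3/2})$ in every dimension $d\ge C\log(\sigma^2/\epsilon)$. With $\bar\sigma=\sigma\sqrt d$ and $\bar L=L\sqrt{d+1}$, this is the bound $\Omega(\bar L\Delta\bar\sigma\epsilon^{-3/2})$ of Arjevani et al. (2023), now in logarithmic dimension.

## 5. Applications

For the usual regularizers, we can bound the entropy directly and drop the condition $k\sigma^2\le\delta^2$. Throughout this section, let $\sigma\le\delta/2$, $\rho=\sigma$, $\epsilon\le\sigma^2/d$ and $s=\delta^2/\lambda^2\ge24$. Every point of $Y(\bar w,6\rho)$ then has a subgradient of norm at most $4\delta$. Also, $k(\delta-\sigma)\ge k(\delta/2)$.

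### 5.1 Graph-Guided Binary Classification

Consider a graph with edge set $\mathcal E$ and maximum degree $D$, and let

$$
h(x)=\lambda\|x\|_1+\lambda'\sum_{\{i,j\}\in\mathcal E}|x_i-x_j| .
$$

Let $w\in\partial h(x)$ and $I=\{i:x_i>0\}$. In the sum $\sum_{i\in I}w_i$, the edges inside $I$ cancel and the edges leaving $I$ contribute nonnegative terms. The sum is therefore at least $\lambda|I|$, and so $\sum_{i\in I}w_i^2\ge\lambda^2|I|$. The same holds for the negative coordinates.

Thus every point of $Y(\bar w,6\rho)$ is $16s$-sparse. Covering each support separately gives $H=\mathcal O(s\log(2d\sigma^2/\epsilon))$ for every graph.

Conversely, let $x$ have $j$ distinct positive entries and zeros elsewhere. These $j$ coordinates are constant on $\partial h(x)$, so $\partial h(x)$ has codimension at least $j$. The incidence matrix has norm at most $\sqrt{2D}$, and at most $jD$ edges meet the support. Hence $\partial h(x)$ contains a vector of norm at most $\sqrt j(\lambda+\sqrt2\lambda'D)$. If $\lambda'D\le\lambda$ and $s\le d$, it follows that $k(\delta/2)\ge\lfloor s/24\rfloor$.

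In the range of Theorem 3, the IFO complexity is therefore

$$
\tilde\Theta\Big(\frac{d\sigma^2}\epsilon+\frac{\delta^2}{\lambda^2}\cdot\frac{L\Delta\sigma}{\epsilon^{3/2}}\Big).
$$

The lasso is the case $\lambda'=0$.

As an example, take the sigmoid loss $1/(1+\exp(b\langle a,x\rangle))$ with $b=\pm1$, where $a$ is sub-Gaussian with an absolute constant in each direction. Along a unit vector $u$, the stochastic gradient is at most $|\langle a,u\rangle|$, and its increment is at most $|\langle a,u\rangle\langle a,x-x'\rangle|$. So Assumptions 1–3 hold with $x_0=0$ and $L,\sigma,\delta,\Delta=\mathcal O(1)$. The upper bound drops from $\mathcal O(d\epsilon^{-3/2})$ to $\tilde{\mathcal O}(d\epsilon^{-1}+\lambda^{-2}\epsilon^{-3/2})$, which is a gain when $\lambda\gg d^{-1/2}$.

### 5.2 Multi-Task Learning

Let $h(X)=\lambda\|X\|_*$ on $d_1\times d_2$ matrices, with $s\le\min\{d_1,d_2\}$. At a matrix of rank $r$, the subdifferential has codimension $r(d_1+d_2-r)$, and its smallest norm is $\lambda\sqrt r$. Hence $k(\delta/2)=\Omega(s(d_1+d_2))$, and the points of $Y(\bar w,6\rho)$ have rank at most $16s$.

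The unit-norm matrices of rank at most $r$ have an $\eta$-net of size at most $(9/\eta)^{r(d_1+d_2+1)}$ (Candès & Plan, 2011, Lemma 3.1). To cover a ball of small radius around a rank-$r$ matrix $X_0$, apply this to the differences $X-X_0$, which have rank at most $2r$. In the range of Theorem 3, the IFO complexity is therefore

$$
\tilde\Theta\Big(\frac{d_1d_2\sigma^2}\epsilon+\frac{\delta^2(d_1+d_2)}{\lambda^2}\cdot\frac{L\Delta\sigma}{\epsilon^{3/2}}\Big).
$$

Sums such as $\lambda_1\|X\|_1+\lambda_2\|X\|_*$ are covered directly by Theorems 2 and 3.

## 6. Conclusion

We showed that the leading term of the online IFO complexity of (1) is governed by the faces of the subdifferentials of the regularizer. The ambient dimension is paid for once, at the lower order $\epsilon^{-1}$.

Some gaps remain. For a general norm with $\delta/\sqrt k\ll\sigma\le\delta$, our bounds can differ by a further factor of up to $\sqrt k$. The lower bound needs $k\gtrsim\log(1/\epsilon)$ and a worst-case initial point. Finally, we have not analyzed the cost of solving the convex subproblems.

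## References

- Agarwal, A., Negahban, S., and Wainwright, M. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. *NeurIPS*, 2012.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Boyd, S., Parikh, N., Chu, E., Peleato, B., and Eckstein, J. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 2011.
- Bubeck, S. and Mikulincer, D. How to trap a gradient flow. *COLT*, 2020.
- Candès, E. and Plan, Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
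- Chandrasekaran, V., Recht, B., Parrilo, P., and Willsky, A. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.
- Duchi, J. and Ruan, F. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.
- Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- Gabay, D. and Mercier, B. A dual algorithm for the solution of nonlinear variational problems via finite element approximation. *Comput. Math. Appl.*, 1976.
- Huang, F. and Chen, S. Mini-batch stochastic ADMMs for nonconvex nonsmooth optimization. arXiv:1802.03284, 2018.
- Huang, F., Chen, S., and Huang, H. Faster stochastic alternating direction method of multipliers for nonconvex optimization. *ICML*, 2019. arXiv:2008.01296.
- Lovett, S. and Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
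- Mattila, P. and Vuorinen, M. Linear approximation property, Minkowski dimension, and quasiconformal spheres. *J. London Math. Soc.*, 1990.
- Nguyen, L., Liu, J., Scheinberg, K., and Takáč, M. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- Ouyang, H., He, N., Tran, L., and Gray, A. Stochastic alternating direction method of multipliers. *ICML*, 2013.
- Peng, Y., Tang, Z., and Jia, W. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- Sedghi, H., Anandkumar, A., and Jonckheere, E. Multi-step stochastic ADMM in high dimensions. *NeurIPS*, 2014.
- Tibshirani, R. J. and Taylor, J. Degrees of freedom in lasso problems. *Ann. Statist.*, 2012.
- Vaiter, S., Deledalle, C., Fadili, J., Peyré, G., and Dossal, C. The degrees of freedom of partly smooth regularizers. *Ann. Inst. Statist. Math.*, 2017.
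- Zhang, S. Tight bounds for randomized and quantum local search. *SIAM J. Comput.*, 2009.

## A. Supplementary Materials

### A.1 Convergence Analysis of S-SPIDER

**Proof of Theorem 1.** Write $e_t=v_t-\nabla f(x_t)$, and note that $\gamma\le\rho/25$.

*Step 1: concentration within an epoch.* Condition on the past at the start $\bar x$ of an epoch. Fix a unit vector $u$ and a number $0<a\le\rho$, and put $\lambda=2Ma/\gamma^2$. Then $\lambda\sigma\le\bar b$ and $\lambda s_t\le b_t$.

By Assumption 1, $\exp(\lambda\langle u,e_t\rangle-\lambda^2V_t/2)$ is a supermartingale during the epoch, with mean at most one. Here

$$
V_t=\frac{\sigma^2}{\bar b}+\sum_i\frac{s_i^2}{b_i}\le\frac{\gamma^2}{4M}\Big(1+\frac{\sum_is_i}{\rho}\Big)\le\frac{\gamma^2}{2M},
$$

and the sums run over the recursive updates made so far in the epoch. Ville's inequality gives

$$
\mathbb P\big(\langle u,e_t\rangle\ge a\text{ for some }t\text{ in the epoch}\big)\le e^{-Ma^2/\gamma^2}. \tag{4}
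$$

Let $\mathcal N$ be the set of centers of a cover of

$$
\bar Y=Y(-\nabla f(\bar x),6\rho)\cap\mathbb B(\bar x,6\rho/L),
$$

as in the definition of $H$. Apply (4) with $a=\gamma$ to the directions between ordered pairs in $\mathcal N$. Apply it also with $a=\rho/2$ to a $1/2$-net of the unit sphere of size at most $5^d$. By the choice of $M$, with probability at least $1-2\beta/(3N)$ we have, throughout the epoch,

$$
\|e_t\|\le\rho,\qquad\langle e_t,y-y'\rangle\le\gamma\|y-y'\|\quad\text{for all }y,y'\in\mathcal N. \tag{5}
$$

From now on, assume that (5) holds in the first $\lfloor N\rfloor$ epochs. This fails with probability at most $2\beta/3$.

*Step 2: one iteration.* Let $x^+=T(x_t,\nabla f(x_t))$, and put

$$
P=L\|x^+-x_t\|,\qquad D=L\|x_{t+1}-x^+\|,\qquad\Gamma=L\langle e_t,x^+-x_{t+1}\rangle .
$$

The function

$$
q(y)=f(x_t)+\langle\nabla f(x_t),y-x_t\rangle+\tfrac L2\|y-x_t\|^2+h(y)
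$$

is $L$-strongly convex, majorizes $F$, and equals $F$ at $x_t$. It is minimized at $x^+$, while $q+\langle e_t,\cdot\rangle$ is minimized at $x_{t+1}$. Strong convexity gives

$$
L\big(q(x_t)-q(x^+)\big)\ge\frac{P^2}2,\qquad\frac{D^2}2\le L\big(q(x_{t+1})-q(x^+)\big)\le\Gamma-\frac{D^2}2 .
$$

Hence

$$
D^2\le\Gamma,\qquad L\big(F(x_t)-F(x_{t+1})\big)\ge\frac{P^2}2-\Big(\Gamma-\frac{D^2}2\Big). \tag{6}
$$

Since $\Gamma\le\rho D$, we have $D\le\rho$. Also, $|s_{t+1}-P|\le D$.

First suppose $P\ge3\rho$. Then $s_{t+1}\ge2\rho>8\gamma$, so the loop continues. The decrease in (6) is at least $(P^2-\rho^2)/2\ge4P^2/9\ge s_{t+1}^2/4$.

Now suppose $P<3\rho$. Within an epoch $L\|x_t-\bar x\|\le\rho$, so $\|\nabla f(x_t)-\nabla f(\bar x)\|\le\rho$. Since $s_{t+1}\le4\rho$ and $\|e_t\|\le\rho$, condition (3) shows that both $x^+$ and $x_{t+1}$ lie in $\bar Y$. Replacing them by their nearest points in $\mathcal N$ and using (5), we get

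$$
\Gamma\le\gamma\Big(D+\frac{\gamma^2}\rho\Big)+\rho\cdot\frac{\gamma^2}\rho\le\gamma D+2\gamma^2 .
$$

It follows that $D\le2\gamma$ and $\Gamma-D^2/2\le5\gamma^2/2$. If $s_{t+1}>8\gamma$, then $P\ge3s_{t+1}/4$, and the decrease in (6) is at least $s_{t+1}^2/5$. If $s_{t+1}\le8\gamma$, then $P\le10\gamma$.

*Step 3: the number of calls.* Each non-final iteration has $s_{t+1}>8\gamma$ and lowers $F$ by at least $s_{t+1}^2/(5L)$. So the loop ends within $\lfloor N\rfloor$ iterations, and the non-final iterations satisfy $\sum s_{t+1}\le L\Delta/\gamma$.

There are at most $1+L\Delta/(\gamma\rho)$ epochs, each starting with $\bar b$ calls. The recursive updates use $\mathcal O(M\rho L\Delta/\gamma^3)$ calls in total. Since $\rho\le\sigma$, adding $b_{\rm out}$ gives the stated count.

*Step 4: the output.* By Assumption 1 and a $1/2$-net of the sphere, $\|v-\nabla f(x_t)\|\le\gamma$ except with probability at most $5^d\exp(-b_{\rm out}\gamma^2/(8\sigma^2))\le\beta/3$. In that case $L\|x-x_t\|\le P+\gamma\le11\gamma$. Therefore

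$$
\|\nabla f(x)+w\|\le11\gamma+\gamma+11\gamma\le\sqrt\epsilon .\qquad\blacksquare
$$

### A.2 Convergence Analysis for General Regularizers

The proof shows that many nearby constraints force a nearby face of large codimension. This is close in spirit to partial coloring in discrepancy theory (Lovett & Meka, 2015). The final passage from flatness to covering numbers is standard (Mattila & Vuorinen, 1990).

**Proof of Lemma 1.** We claim that $Y\cap\mathbb B(y_0,r)$ lies within distance $r/8$ of an affine subspace through $y_0$ of dimension less than $4k$.

Suppose not. Then we can choose $y_1,\dots,y_{4k}$ in this set, one after another, so that the vectors $a_i=(y_i-y_0)/r$ satisfy

$$
\|a_i\|\le1,\qquad\operatorname{dist}\big(a_i,\operatorname{span}\{a_1,\dots,a_{i-1}\}\big)>\tfrac18 . \tag{7}
$$

Choose $w_i\in\partial h(y_i)\cap\mathbb B(\bar w,\varrho)$ for $0\le i\le4k$. By monotonicity of $\partial h$, every $w\in\partial h(y_0)$ satisfies

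$$
\langle w-w_0,a_i\rangle\le\langle w_i-w_0,a_i\rangle\le2\varrho .
$$

So the affine functions $\ell_i(w)=2-\langle w-w_0,a_i\rangle/(2\varrho)$ are at least one on $\partial h(y_0)$.

Let $w_*$ minimize, over the closed set $\partial h(y_0)$, the coercive function

$$
U(w)=\sum_{i=1}^{4k}\log\ell_i(w)+\frac{16k}{\mu^2}\|w-w_0\|^2 .
$$

All its terms are nonnegative there, and $U(w_*)\le U(w_0)=4k\log2$. This has two consequences:

- $\|w_*-w_0\|\le\mu/2$, and hence $\|w_*\|\le\delta+\mu$.
- There is a set $I$ of $2k$ indices with $\ell_i(w_*)\le4$.

Consider the face of $\partial h(y_0)$ that contains $w_*$ in its relative interior. By Definition 2, its direction space has codimension at most $k$. For each $v$ in this space, the second derivative of $U$ at $w_*$ along $v$ is nonnegative. Therefore

$$
\frac1{64\varrho^2}\sum_{i\in I}\langle a_i,v\rangle^2\le\sum_{i=1}^{4k}\frac{\langle a_i,v\rangle^2}{4\varrho^2\ell_i(w_*)^2}\le\frac{32k}{\mu^2}\|v\|^2 .
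$$

Let $\lambda_1\ge\dots\ge\lambda_{2k}$ be the nonzero eigenvalues of $\sum_{i\in I}a_ia_i^T$. The Courant–Fischer theorem gives $\lambda_{k+1}\le2^{11}k\varrho^2/\mu^2$. The trace is at most $2k$, so $\lambda_1\cdots\lambda_k\le2^k$. By (7), the Gram determinant of $(a_i)_{i\in I}$ is at least $8^{-4k}$. Thus

$$
2^{-12k}\le\lambda_1\cdots\lambda_{2k}\le\big(2^{12}k\varrho^2/\mu^2\big)^k ,
$$

which contradicts $\varrho<2^{-12}\mu/\sqrt k$. This proves the claim.

Now take a maximal subset of $Y\cap\mathbb B(y_0,r)$ whose points are more than $r/2$ apart. Their projections onto the affine subspace are more than $r/4$ apart and lie in a ball of radius $r$. By comparing volumes, there are at most $9^{4k}$ of them. By maximality, they are the centers of the required cover. $\blacksquare$

**Proof of Theorem 2.** Lemma 1 applies with $\varrho=6\rho$. If $Y(\bar w,6\rho)\cap\mathbb B(\bar x,6\rho/L)$ is nonempty, it lies within $12\rho/L$ of one of its points. Iterating the lemma shows that

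$$
H=4k\log9\cdot\big\lceil\log_2(24\rho^2/\gamma^2)\big\rceil=\mathcal O(k\Lambda)
$$

is an entropy bound. Since $d\gamma^2/\rho^2\le k$, Theorem 1 applies with $\beta=1/4$ and $M=\mathcal O(k\Lambda)$. Finally, $\sigma/\rho=\mathcal O(1+\sigma\sqrt k/\mu)$. $\blacksquare$

### A.3 A Hard Function in Logarithmic Dimension

The construction uses three known ideas: a hidden path with a clock coordinate (Zhang, 2009; Bubeck & Mikulincer, 2020), smooth gates (Carmon et al., 2020), and a weak linear signal hidden in noise (Peng et al., 2026). The new part is the handover from one hidden vector to the next. It lets us reuse coordinates without creating stationary points.

A *key* is a uniformly random vector in $\{\pm p^{-1/2}\}^p$. Let $\operatorname{hub}(r)=r^2/2$ for $0\le r\le1$, and $\operatorname{hub}(r)=r-1/2$ for $r\ge1$.

**Lemma 2.** *Let $\theta$ be a key. If $u$ is independent of $\theta$, then $\mathbb P(\|u-\theta\|\le1/2)\le e^{-3p/8}$. If $J$ guesses are computed from $n$ independent observations with law $\mathcal N(\theta,\alpha^{-2}I)$, then the probability that some guess is within $1/2$ of $\theta$ is at most $(Je^{n\alpha^2-3p/8})^{1/2}$.*

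*Proof.* The event $\|u-\theta\|\le1/2$ implies $\langle\theta,u/\|u\|\rangle\ge\sqrt3/2$. Hoeffding's inequality gives the first claim.

If the observations had mean zero, the success probability would be at most $Je^{-3p/8}$. The likelihood ratio with respect to that law has second moment $e^{n\alpha^2}$. The Cauchy–Schwarz inequality gives the second claim. $\blacksquare$

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $N_1,N_2$ be integers with $1\le N_2\le N_1\le1/\alpha$, and let $p\ge C\log(2/\alpha)$. There is a random function $\Psi$ on $\mathbb R^{12p+3}$, drawn from a finite family and equipped with a stochastic oracle, such that:*

1. *Assumptions 1 and 2 hold with $L=\sigma=\delta=C$, and $\Psi(0)-\inf\Psi\le C\alpha N_1N_2$.*
2. *Both $\Psi(X)-\|X\|$ and $\langle\nabla\Psi(X),X\rangle-\|X\|$ are bounded below.*
3. *Any algorithm making at most $N_1N_2p/(C\alpha^2)$ calls returns a point with $\|\nabla\Psi\|\le\alpha/C$ with probability at most $1/5$.*

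*Proof.* **Step 1: chains.** Fix smooth radial functions $W,G:\mathbb R^p\to[0,1]$ that are nonincreasing in $\|u\|$ and satisfy:

- $W=1$ for $\|u\|\le1/8$, and $W=0$ for $\|u\|\ge1/4$;
- $G=1$ for $\|u\|\le1/4$, and $G=0$ for $\|u\|\ge1/2$.

Let $E(u)=e^{-\|u\|^2}$. Let $\pi$ be a smooth radial map with $\pi(u)=u$ for $\|u\|\le3/2$ and $\|\pi\|\le2$ everywhere.

A *chain* of length $n$ has a clock $\tau\in\mathbb R$, four blocks $u_0,\dots,u_3\in\mathbb R^p$, and keys $\theta_1,\dots,\theta_n$. Key $t$ uses the block $u^{[t]}=u_{t\bmod3}$ if $t<n$, and key $n$ uses $u^{[n]}=u_3$. Write $W_t,G_t,E_t$ for the values of $W,G,E$ at $u^{[t]}-\theta_t$, and put $W_0=G_0=E_0=1$.

Choose the following smooth functions of the clock:

- A partition of unity $\phi_0,\dots,\phi_n$. On $[t-1,t]$ only $\phi_{t-1}$ and $\phi_t$ are nonzero. Also, $\phi_0=1$ on $(-\infty,0]$ and $\phi_n=1$ on $[n,\infty)$.
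- Translates $\psi_t$ of one function with values in $[0,1]$, such that $\psi_t=1$ on $[t-1,t]$ and $\psi_t=0$ outside $[t-4/3,t+1/3]$.
- A nondecreasing function $\chi$ with $\chi(\tau)=\tau$ on $[-1,n+1]$ and $|\chi|\le n+2$.

All these functions can be chosen with first and second derivatives bounded by absolute constants. Put $\kappa=1+4\sup|\psi_t'|$. Given functions $P_t$ with values in $[0,1]$ that do not depend on $\tau$, define

$$
\mathcal C=\kappa\chi(\tau)\Big(2\sum_{t=0}^n\phi_t(\tau)W_t-1\Big)+\sum_{t=1}^n\psi_t(\tau)\big(G_{t-1}P_t+G_tE_{t-1}\big). \tag{8}
$$

At most two of the $\psi_t$ are active at any clock value. So $|\mathcal C|\le7\kappa n$, and the $\tau$-derivative of the last sum has absolute value at most $\kappa-1$.

**Step 2: the function.** We use one outer chain of length $N_2$, and $N_2$ inner chains of length $N_1$. All keys are independent. The inner chains share two sets of variables, and chain $s$ uses set $s\bmod2$. This gives $3(4p+1)$ coordinates.

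Double indices $(s,t)$ refer to key $t$ of inner chain $s$. Define $\mathcal C_s^{\rm in}$ and then $\mathcal C^{\rm out}$ by (8), using respectively

$$
P_{s,t}=\frac{2+\langle\theta_{s,t},\pi(u^{[s,t]})\rangle}4,\qquad
P_s=\frac13\Big(1+\frac{\mathcal C_s^{\rm in}}{7\kappa N_1}+G_{s,N_1}E_s\Big). \tag{9}
$$

The coordinates of $X$ are the inner variables together with $N_2$ times the outer variables. Put $\mathcal R(X)=\alpha N_1\mathcal C^{\rm out}$.

The first two derivatives of $\mathcal C_s^{\rm in}$ are $\mathcal O(N_1)$, so those of $P_s$ are $\mathcal O(1)$. The first term of $\mathcal C^{\rm out}$ involves only the outer variables. Its derivatives are $\mathcal O(N_2)$ in those variables, and hence $\mathcal O(1)$ in $X$. Since $\alpha N_1\le1$, the first two derivatives of $\mathcal R$ are bounded by an absolute constant $C_0$. Moreover, $|\mathcal R|\le7\kappa\alpha N_1N_2$.

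Let $\Omega$ be the compact convex set of those $X$ for which each clock lies in its interval $[0,n]$ and each block lies in the unit ball. Define

$$
\Psi(X)=-\mathcal R(X)+400(1+C_0)\operatorname{hub}\big(\operatorname{dist}(X,\Omega)\big).
$$

The function $\operatorname{hub}(\operatorname{dist}(\cdot,\Omega))$ is convex, $1$-Lipschitz and $1$-smooth. This gives item 2 and the deterministic part of item 1.

A sample $\zeta$ consists of independent vectors $\xi_{s,t}\sim\mathcal N(0,I_p)$. The sample function is obtained by replacing $\theta_{s,t}$ with $\theta_{s,t}+\xi_{s,t}/\alpha$ in the formula for $P_{s,t}$ in (9), and nowhere else. It equals

$$
\Psi(X)-\frac1{84\kappa}\sum_{s,t}\psi_s\,G_{s-1}\,\psi_{s,t}\,G_{s,t-1}\,\big\langle\xi_{s,t},\pi(u^{[s,t]})\big\rangle ,
$$

where $\psi_{s,t}$ is $\psi_t$ evaluated at the clock of inner chain $s$.

Near any point at most four summands are nonzero. So the noise has the form $\langle\xi,Q(X)\rangle$ for a map $Q$ whose first two derivatives are $\mathcal O(1)$. Its derivative along a unit vector is Gaussian with variance $\mathcal O(1)$. The increment of that derivative between $X$ and $X'$ is Gaussian with variance $\mathcal O(\|X-X'\|^2)$. This completes item 1.

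**Step 3: stationary points.** Suppose $\|\nabla\Psi(X)\|\le\alpha/C$, with $C$ large. We show that the last outer block is within $1/4$ of the last outer key.

The penalty forces $\operatorname{dist}(X,\Omega)\le1/400$. So every block has norm at most $1+1/400$, and every clock lies in the interval where $\chi(\tau)=\tau$.

Call a key $\theta$ *matched* if its block $u$ satisfies $\|u-\theta\|\le1/8$. If it is not matched, move $u$ in the direction $\theta-u$. The values $W$ and $G$ of this key do not decrease, and the penalty does not increase. The two *pulls* $E(u-\theta)$ and $\langle\theta,\pi(u)\rangle$ increase at the rates

$$
2\|u-\theta\|^2e^{-\|u-\theta\|^2}\ge\frac1{200},\qquad\frac{\|u-\theta\|^2+1-\|u\|^2}2\ge\frac1{200}.
$$

Call the outer chain *active*. Call inner chain $s$ active if the outer clock is in $[s-1,s]$ and $G_{s-1}=1$. In that case, no other inner chain uses its variables. An active inner chain has coefficient $\alpha/(21\kappa)$ in $\mathcal R$. Derivatives of the outer chain are multiplied by $\alpha N_1/N_2\ge\alpha$.

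Consider an active chain with clock in $[t-1,t]$. By the supports of the $\phi_i$ and $\psi_i$, the blocks of keys $t-1$ and $t$ are used by no other key. Moreover, $\mathcal R$ is nondecreasing in the values $W$, $G$ and the pulls of these two keys. If one of these keys is unmatched and has a pull whose gate equals one, the movement above therefore gives $\|\nabla\Psi\|\ge c\alpha$. This is impossible for large $C$.

Applied to the term $G_tE_{t-1}$, this gives

$$
G_t=1\ \Longrightarrow\ W_{t-1}=1. \tag{10}
$$

For an active inner chain, applied to the term $G_{t-1}P_t$, it also gives

$$
G_{t-1}=1\ \Longrightarrow\ W_t=1. \tag{11}
$$

We claim that an active chain satisfying (10) and (11) has $W_n>0$. Suppose $W_n=0$, and consider the position of its clock.

- If $\tau<0$, the first term of (8) has $\tau$-derivative $\kappa$. So $\partial_\tau\mathcal C\ge1$, and the penalty also pushes $\tau$ upward.
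- If $\tau>n$, the first term has $\tau$-derivative $-\kappa$. So $\partial_\tau\mathcal C\le-1$, and the penalty also pushes $\tau$ downward.
- If $\tau\in[t-1,t]$, recall that $W_i>0$ implies $G_i=1$. Then (10) and (11) give $W_{t-1}=W_t\in\{0,1\}$. The first term has $\tau$-derivative $\pm\kappa$, so $|\partial_\tau\mathcal C|\ge1$. The penalty has zero $\tau$-derivative.

Each case gives $\|\nabla\Psi\|\ge c\alpha$, which proves the claim.

It remains to prove (11) for the outer chain. Suppose its clock is in $[s-1,s]$ and $G_{s-1}=1$. Then inner chain $s$ is active, and the claim gives $G_{s,N_1}=1$. The pull $G_{s,N_1}E_s$ in (9) now forces outer key $s$ to be matched. So the claim also applies to the outer chain, and $W_{N_2}>0$.

**Step 4: the number of calls.** List the keys in the following order: those of inner chain 1, outer key 1, those of inner chain 2, outer key 2, and so on. There are at most $2N_1N_2$ keys. A query *touches* a key if the block of that key is within $1/2$ of it. We treat the output as one last query.

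Define an ideal oracle with a counter $j$, initially 1. If a query touches key $j$, the counter first increases by one. The oracle then answers from the sample function in which $W$ and $G$ are set to zero for all keys numbered $j$ or higher.

By (8) and (9), every pull of a key other than the first is multiplied by the gate of its predecessor or of a later key. The pull $E$ of an inner key is always multiplied by the gate of a later key. So the ideal answer does not depend on the keys after $j$, or on their noise. If key $j$ is an inner key, the answer depends on $(\theta_j,\xi_j)$ only through $\theta_j+\xi_j/\alpha$.

The ideal and true answers agree until a query touches a key beyond the counter. Put $n_0=\lfloor p/(8\alpha^2)\rfloor$, and allow at most $N_1N_2n_0/2$ queries. By Lemma 2 and a union bound, such a premature touch has probability at most

$$
(N_1N_2)^2n_0e^{-3p/8}\le p\,\alpha^{-6}e^{-3p/8}\le\tfrac1{10}.
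$$

Call an inner key *fast* if the counter reaches it and then passes it within $n_0$ further queries. Before the counter reaches the key, neither the key nor its noise vectors have affected any answer. The next $n_0$ queries, up to the first touch, depend on at most $n_0$ independent observations $\theta_j+\xi_j/\alpha$. Reusing a sample only repeats an observation. By Lemma 2, the key is fast with probability at most $(n_0e^{-p/4})^{1/2}\le1/20$.

If the counter passes all keys within the budget, at least half of the inner keys are fast. By Markov's inequality, this has probability at most $1/10$.

By Step 3, a successful output touches the last key. This requires either a premature touch or that the counter passes all keys. The total probability is at most $1/5$, which proves item 3. $\blacksquare$

### A.4 Lower Bound Analysis for General Regularizers

We write $h_\Phi$ for the support function of a compact convex set $\Phi$. A seminorm $h$ is the support function of $\partial h(0)$.

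**Lemma 4.** *Let $h$ be a seminorm and let $\Phi$ be a nonempty face of $\partial h(0)$. For all $R,\eta>0$ there is a point $x_0$ such that*

$$
|h(x_0+a)-h(x_0)-h_\Phi(a)|\le\eta\quad\text{whenever }\|a\|\le R .
$$

*Proof.* Let $\mathcal T$ be the closure of $\{h(x+\cdot)-h(x):x\in\mathbb R^d\}$ under locally uniform convergence. It contains $h$, and it is invariant under the maps $\varphi\mapsto\varphi(x+\cdot)-\varphi(x)$.

Suppose $h_K\in\mathcal T$, and let $K'$ be the face of $K$ exposed by $y$. As $t\to\infty$, the difference $h_K(ty+a)-h_K(ty)$ tends to the directional derivative of $h_K$ at $y$ along $a$, which is $h_{K'}(a)$. These functions share a Lipschitz constant, so the convergence is locally uniform. Thus $h_{K'}\in\mathcal T$.

Every proper face lies in a proper exposed face. By induction on the dimension, $h_\Phi\in\mathcal T$. $\blacksquare$

**Proof of Theorem 3.** It suffices to prove the two terms separately.

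*The term $d\sigma^2/\epsilon$.* Let $\theta$ be a key in $\mathbb R^d$, and put $\varphi(x)=\frac{\sigma^2}{4L}\operatorname{hub}(2L\|x\|/\sigma)$. Take $x_0=0$ and

$$
f(x;\zeta)=\varphi(x)-\langle2\sqrt\epsilon\,\theta+\sigma\zeta,x\rangle,\qquad\zeta\sim\mathcal N(0,I_d).
$$

Assumption 1 holds, and $\|\nabla f\|\le\sigma\le\delta$. Since $h\ge0=h(0)$, the initial gap is at most $2\epsilon/L\le\Delta$.

For an $\epsilon$-stationary point, the vector $(\nabla\varphi(x)-A^Tz)/(2\sqrt\epsilon)$ is within $1/2$ of $\theta$. With at most $d\sigma^2/(32\epsilon)$ calls, Lemma 2 bounds the success probability by $e^{-d/8}\le1/2$.

*The term $kL\Delta\sigma/\epsilon^{3/2}$.* Choose a face $\Phi$ of $\partial h(0)$ of codimension $k$, and a point $w_0\in\Phi$ with $\|w_0\|\le\delta-\sigma$. Put $p=\lfloor(k-3)/12\rfloor$. Let $V$ be a subspace of dimension $12p+3$ that is orthogonal to the direction space of $\Phi$, and let $\Pi$ be the orthogonal projection onto $V$. Then

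$$
h_\Phi(a)\ge\langle w_0,a\rangle,\qquad h_\Phi(a+v)=h_\Phi(a)+\langle w_0,v\rangle\quad(a\in\mathbb R^d,\ v\in V). \tag{12}
$$

**Scaling.** Choose large absolute constants $C_1,C_2,C_3$, in this order, and put

$$
\alpha=\frac{C_2\sqrt\epsilon}\sigma,\qquad N=\frac{L\Delta}{C_3\sigma\sqrt\epsilon}.
$$

If $N<1$, this term is at most a constant times the first one, so assume $N\ge1$. The hypotheses give $\alpha\le1$, $N\le\alpha^{-2}$ and $p\ge C\log(2/\alpha)$.

Let $N_1=\lfloor\min\{N,1/\alpha\}\rfloor$ and $N_2=\min\{N_1,\lfloor N/N_1\rfloor\}$. Then $N/4\le N_1N_2\le N$. Place the function $\Psi$ of Lemma 3 on $V$, and define

$$
\tilde\Psi(a)=\frac{\sigma^2}{C_1L}\Big[\Psi\Big(\frac L\sigma\Pi a\Big)+\operatorname{hub}\Big(\frac L\sigma\|a-\Pi a\|\Big)\Big].
$$

Scale the sample functions in the same way. The three constants are chosen so that:

- $\tilde\Psi$ satisfies Assumption 1, and $\|\nabla\tilde\Psi\|\le\sigma$;
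- $\|\Pi\nabla\tilde\Psi(a)\|\le3\sqrt\epsilon$ implies $\|\nabla\Psi(L\Pi a/\sigma)\|\le\alpha/C$;
- $\tilde\Psi(0)-\inf\tilde\Psi\le\Delta/2$.

By item 2 of Lemma 3, there are an absolute constant $c_1>0$ and a finite number $K_0$, common to the whole family, such that

$$
\min\big\{\tilde\Psi(a),\ \langle\nabla\tilde\Psi(a),a\rangle\big\}\ge c_1\sigma\|a\|-K_0 . \tag{13}
$$

**The instance.** Take $x_0$ from Lemma 4, with $\eta$ small and $R\ge1$ large, as specified below. Set

$$
f(x_0+a)=\tilde\Psi(a)-\langle w_0,a\rangle,\qquad D(a)=h(x_0+a)-h(x_0)-\langle w_0,a\rangle .
$$

Assumptions 1 and 2 hold. By (12), $D\ge-\eta$ on $\mathbb B(0,R)$. Since $D$ is convex and $D(0)=0$, it follows that $D(a)\ge-\eta(1+\|a\|)$ for all $a$.

We have $F(x_0+a)-F(x_0)=\tilde\Psi(a)-\tilde\Psi(0)+D(a)$. By (13), the initial gap is therefore at most $\Delta$ once $\eta$ is small enough. Fix such an $\eta\le c_1\sigma/4$. This choice depends neither on $R$ nor on the keys.

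**Consequences of stationarity.** Let $(x,y,z)$ be $\epsilon$-stationary, and write $x=x_0+a$. Let $g(y)=\sum_jg_j(y_j)$, with Lipschitz constant $L_g$. There is $w'\in\partial g(y)$ with $\|w'+z\|\le\sqrt\epsilon$. Put $w=A^Tw'$. Since $\|A\|\le1$,

$$
\|\nabla\tilde\Psi(a)+w-w_0\|\le2\sqrt\epsilon . \tag{14}
$$

Since $\|Ax-y\|\le\sqrt\epsilon$, the subgradient inequality for $g$ gives $h(x')\ge h(x)+\langle w,x'-x\rangle-\omega$ for all $x'$, where $\omega=2L_g\sqrt\epsilon$. Equivalently,

$$
D(a')\ge D(a)+\langle w-w_0,a'-a\rangle-\omega\quad\text{for all }a'. \tag{15}
$$

Take $a'=0$ in (15), and combine it with (13) and (14). This gives

$$
c_1\sigma\|a\|-K_0\le2\sqrt\epsilon\,\|a\|+\eta(1+\|a\|)+\omega .
$$

Since $2\sqrt\epsilon+\eta\le c_1\sigma/2$, we get $\|a\|\le R_1$ for a number $R_1$ that depends neither on $R$ nor on the keys.

Now fix $R=1+R_1+(2\eta+\omega)/\sqrt\epsilon$. For $v\in V$ with $\|v\|=R-R_1$, Lemma 4 and (12) give $D(a+v)-D(a)\le2\eta$. By (15), $\langle w-w_0,v\rangle\le2\eta+\omega$ for all such $v$. Hence $\|\Pi(w-w_0)\|\le\sqrt\epsilon$, and (14) gives $\|\Pi\nabla\tilde\Psi(a)\|\le3\sqrt\epsilon$.

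**The count.** The objects $h$, $x_0$, $w_0$ and $V$ do not depend on the keys. Each IFO call to $f$ can be simulated by one call to $\Psi$. By the previous step, an $\epsilon$-stationary point of (1) yields a point with $\|\nabla\Psi\|\le\alpha/C$.

By Lemma 3, the success probability, averaged over the keys, is at most $1/5$ for any algorithm whose number of calls is at most

$$
\frac{N_1N_2\,p}{C\alpha^2}\ \ge\ c\,\frac{k\,L\Delta\sigma}{\epsilon^{3/2}} .
$$

The same bound on the success probability then holds for some fixed choice of the keys. $\blacksquare$
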